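# Close-to-Convex Solution Sets and an Ishikawa-Hybrid Proximal Point Algorithm with Unbounded Parameters for η-Accretive Inclusions in the Plane

Claude

*Autonomous unpublished manuscript*

The inclusion $0\in M(x)$ is studied in Hilbert space without a contraction condition. Here $M$ is $(I,\eta)$-accretive with relaxation constant zero, $\eta$ is $\tau$-Lipschitz, and $I$ is $r$-strongly $\eta$-accretive. In the plane, the compact solution sets are characterized for each value of $\tau/r$. In particular, the closure of a Jordan domain occurs exactly when the domain is close-to-convex of order $(2/\pi)\arccos(r/\tau)$. For a solvable planar inclusion, every bounded sequence of the Ishikawa-hybrid algorithm with $\rho_n\to\infty$ converges to a solution, provided that the relative errors vanish, $\sum\alpha_n=\infty$, $\limsup\alpha_n<1$, and $\limsup\beta_n<r/\tau$. For every $\tau/r>1$, this statement is false in dimension three and higher.

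## 1. Introduction

Resolvent methods with a kernel $\eta(x,y)$ in place of $x-y$ were developed by Ding and Luo [1], Huang and Fang [2], and Lan et al. [3]. Following Verma [4], Li et al. [5] proposed a two-stage proximal algorithm with relative errors for $(A,\eta)$-accretive mappings. Their algorithm allows the parameters $\rho_n$ to increase to infinity. Their convergence theorem, however, needs a finite limit and a contraction condition, which forces the solution to be unique. What can the solution set look like without that condition, and does the algorithm still converge when $\rho_n\to\infty$?

For maximal monotone mappings, the solution set is convex and an exact proximal step never increases the distance to a solution; see Rockafellar [6]. Convergence is also known under cohypomonotonicity [7] and, by recent work of Brito et al. [8], under star monotonicity at every solution. An $\eta$-accretive mapping can violate both conditions in every neighborhood of its solution (Remark 5.3).

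Two geometric theories are closer to our arguments. Close-to-convex functions were introduced by Kaplan [9], and the images of those of a given order were described in terms of rays by Pommerenke [10] and Koepf [11]. Daniilidis et al. [12] studied the length of curves satisfying a cone condition and found a difference between dimensions two and three. Their cones avoid a part of the curve itself. Ours need only avoid the solution set, and our planar trajectories can have infinite length.

In this paper both questions are answered in the plane, for $A=I$ and relaxation constant zero. Section 3 determines all compact solution sets, with the exact constant. Section 4 proves convergence of bounded sequences for arbitrarily large $\tau/r$, under the parameter conditions stated above. Section 5 shows that for every $\tau/r>1$ convergence can fail in $\mathbb R^3$ when $\rho_n$ grows slowly enough, and in infinite dimensions however fast $\rho_n$ grows.

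## 2. Preliminaries

Let $X$ be a real Hilbert space. We identify a mapping $M:X\to2^X$ with its graph, and the Euclidean plane with $\mathbb C$. We consider the problem
$$0\in M(x),\tag{2.1}$$
which is problem (2.5) of [5] with $N=0$, $Q=I$, and $u=0$. Write $Z=M^{-1}(0)$ and $R_\rho=(I+\rho M)^{-1}$.

*Definition 2.1.* Let $\eta:X\times X\to X$ and $0<r\le\tau$ satisfy
$$\|\eta(x,y)\|\le\tau\|x-y\|,\qquad \langle x-y,\eta(x,y)\rangle\ge r\|x-y\|^2.$$
We call $M$ *$(I,\eta)$-accretive* if $(I+\rho M)(X)=X$ for every $\rho>0$ and $\langle u-v,\eta(x,y)\rangle\ge0$ for all $(x,u),(y,v)\in M$.

Thus the relaxation constant $m$ of [3, 5] is zero throughout. This is the case in which their resolvent estimate holds for every $\rho>0$.

*Definition 2.2.* Let $0\le\theta<\pi/2$ and $k=1/\cos\theta$. The class $\mathcal M_\theta(X)$ consists of the mappings $M$ with $(I+\rho M)(X)=X$ for every $\rho>0$ and
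$$\langle u-v,x-y\rangle\ge-\sin\theta\,\|u-v\|\,\|x-y\|,\qquad (x,u),(y,v)\in M.\tag{2.2}$$
We call $M$ *coercive* if $\|x\|\le c(1+\|u\|)$ for some $c$ and all $(x,u)\in M$.

Inequality (2.2) bounds the angle between $u-v$ and $x-y$ by $\pi/2+\theta$. Its infinitesimal form appears in Kovalev and Onninen [13].

**Lemma 2.3.** *The following statements hold.*

(i) *Inequality (2.2) for two pairs is equivalent to $\|x-y+\rho(u-v)\|\ge\cos\theta\,\|x-y\|$ for all $\rho>0$. Hence $M\in\mathcal M_\theta(X)$ exactly when every $R_\rho$ is a $k$-Lipschitz map defined on $X$.*

(ii) *Every $(I,\eta)$-accretive mapping belongs to $\mathcal M_\theta(X)$, where $\cos\theta=r/\tau$.*

(iii) *Every single-valued $M:X\to X$ in $\mathcal M_\theta(X)$ is $(I,\eta)$-accretive for some $\eta$ with $\tau=1$ and $r=\cos\theta$.*

*Proof.* For (i), compute the distance from the origin to the half-line $x-y+[0,\infty)(u-v)$. Part (ii) is the resolvent estimate of [3]: take the inner product of $x-y+\rho(u-v)$ with $\eta(x,y)$.

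For (iii), let $x\ne y$ and let $h$ be the point of that half-line nearest to the origin. Then $\langle u-v,h\rangle\ge0$, $\langle x-y,h\rangle=\|h\|^2$, and $\|h\|\ge\cos\theta\,\|x-y\|$. Put $\eta(x,y)=\|x-y\|h/\|h\|$ and $\eta(x,x)=0$. □

For $e\ne0$ and $0<\gamma\le\pi/2$, let $K(x,e,\gamma)$ be the open cone with vertex $x$, axis direction $e$, and half-angle $\gamma$. It is the union of the open balls with centers $x+te$ and radii $t\|e\|\sin\gamma$, $t>0$.

**Lemma 2.4.** *Let $M\in\mathcal M_\theta(X)$ and $Z\ne\emptyset$. Then $Z$ is the fixed point set of each $R_\rho$, and*
$$K(R_\rho x,\,x-R_\rho x,\,\pi/2-\theta)\cap Z=\emptyset,\qquad x\notin Z.\tag{2.3}$$
*If $\dim X<\infty$, then $\operatorname{dist}(R_\rho x,Z)\to0$ uniformly on bounded sets as $\rho\to\infty$, and there is a $k$-Lipschitz retraction $P:X\to Z$ with*
$$K(Px,\,x-Px,\,\pi/2-\theta)\cap Z=\emptyset,\qquad x\notin Z.\tag{2.4}$$

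*Proof.* The first assertion is immediate. For (2.3), apply (2.2) to $(R_\rho x,(x-R_\rho x)/\rho)$ and $(y,0)$ with $y\in Z$.

In finite dimensions, every sequence $\rho_n\to\infty$ has a subsequence along which $R_{\rho_n}$ converges locally uniformly to a $k$-Lipschitz map $P$ fixing $Z$. Let $u_n=(x-R_{\rho_n}x)/\rho_n$. Then $u_n\to0$ and $R_{\rho_n}x=R_1(R_{\rho_n}x+u_n)$, so $Px\in Z$. This proves the uniform convergence, and (2.3) passes to the limit. □

## 3. The Structure of Solution Sets

Given $Z\subset\mathbb C$, call an open ray $\{x+te:t>0\}$ *admissible* if $x\in Z$, $|e|=1$, and $K(x,e,\pi/2-\theta)\cap Z=\emptyset$. A retraction $P$ is *sunny* if $P(Pz+t(z-Pz))=Pz$ for all $z$ and all $t\ge0$.

**Theorem 3.1.** *For a nonempty compact set $Z\subset\mathbb C$, the following are equivalent.*

(i) *$Z=M^{-1}(0)$ for some $(I,\eta)$-accretive $M$ with $r/\tau=\cos\theta$.*

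(ii) *There is a continuous retraction $P:\mathbb C\to Z$ satisfying (2.4).*

(iii) *$\mathbb C\setminus Z$ is a union of pairwise disjoint admissible rays.*

(iv) *There is a sunny $k$-Lipschitz retraction of $\mathbb C$ onto $Z$.*

*In (i), $M$ can be chosen single-valued and Lipschitz continuous.*

*Proof.* Lemmas 2.3 and 2.4 give (i)⇒(ii).

(iv)⇒(i). Put $M=I-P$. Since $P$ is sunny, the equation $x+\rho M(x)=z$ has the unique solution $x=(z+\rho Pz)/(1+\rho)$. This solution is $k$-Lipschitz in $z$, so Lemma 2.3 applies.

(iii)⇒(iv). Let $P$ fix $Z$ and send each ray to its origin. This is a sunny retraction. Let $Pz\ne Pz'$. After a similarity, assume that $Pz=0$ and $Pz'=1$. Put $u=z$, $u'=z'-1$, and $K=K(0,1,\pi/2-\theta)$. By admissibility, neither $u$ nor $-u'$ belongs to $K$.

Suppose that $u-u'\in K$. Then $u$ and $-u'$ are linearly independent. The convex cone they generate meets $K$, while its boundary does not, so its interior contains $K$. Thus $\lambda u=1+\mu u'$ for some $\lambda,\mu>0$, and two different rays meet. This contradiction shows that the pairs $(0,u)$ and $(1,u')$ satisfy (2.2). Lemma 2.3(i) now gives $|Pz-Pz'|\le k|z-z'|$.

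(ii)⇒(iii). The rays supplied by $P$ may cross, so we have to select new ones. The case of a singleton is clear. Otherwise $Z$ is a nondegenerate locally connected continuum. Its complement $U$ is connected, because each point of $U$ lies on an admissible ray.

*Step 1: coordinates for the rays.* Let $g$ map $\{|\zeta|>1\}$ conformally onto $U$, with $g(\zeta)/\zeta$ tending to a positive number at infinity. By Carathéodory's theorem [14, Theorem 2.1], local connectedness of $Z$ implies that $g$ extends continuously to the unit circle.

The pairs $(x,e)$ defining admissible rays form a compact set. The diameter of $g^{-1}(\{x+te:0<t<\delta\})$ tends to zero with $\delta$, uniformly over this set. Indeed, otherwise a Hausdorff limit of such preimages would be a nondegenerate arc of the unit circle on which $g$ is constant, which is impossible. Hence $g^{-1}(x+te)$ converges as $t\downarrow0$, uniformly in $(x,e)$. As $t\to\infty$, its direction converges uniformly to $e$.

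Consider the closed strip $\mathbb R\times[0,\infty]$. Its interior covers $U$ by the map $\Pi(s,h)=g(e^{h+is})$. Each admissible ray lifts to arcs $L(s,\psi)$ joining a bottom point $(s,0)$ to a top point $(\psi,\infty)$. The ray has origin $g(e^{is})$ and direction $e^{i\psi}$, so $(s,\psi)$ determines both the ray and the lift.

Let $\Lambda\subset\mathbb R^2$ be the set of all such pairs $(s,\psi)$. It is invariant under translation by $(2\pi,2\pi)$. By compactness and the uniform convergence just proved, $\Lambda$ is closed, $\psi-s$ is bounded on $\Lambda$, and $L(s,\psi)$ depends continuously on $(s,\psi)\in\Lambda$.

*Step 2: the sections $\Lambda_s=\{\psi:(s,\psi)\in\Lambda\}$ are intervals.* Let $\psi_1<\psi_2$ belong to $\Lambda_s$. The corresponding rays are distinct and have the same origin $x$, so their lifts do not meet inside the strip. Comparing $L(s,\psi_2)$ with $L(s+2\pi,\psi_1+2\pi)$ gives $\psi_2-\psi_1<2\pi$.

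Let $V$ be the open region between $L(s,\psi_1)$ and $L(s,\psi_2)$. The boundary of the open set $\Pi(V)$ lies on the two closed rays. Moreover, $\Pi(V)$ meets the sector
$$\{x+te^{i\psi}:t>0,\ \psi_1<\psi<\psi_2\}$$
near infinity. It therefore contains this sector, and so the sector misses $Z$. Every intermediate ray is thus admissible. Its lift ending at $(\psi,\infty)$ stays in $V$, and hence starts at $(s,0)$. This proves that $[\psi_1,\psi_2]\subset\Lambda_s$.

*Step 3: a monotone selection.* Fix $\varepsilon>0$. For large $T$, the rays from $P(Te^{it})$ through $Te^{it}$ give a continuous curve $(\sigma(t),\chi(t))$ in $\Lambda$, $t\in\mathbb R$, with $|\chi(t)-t|<\varepsilon$. Since $\sigma(t)-t$ is bounded, any $s<s'$ can be written as $s=\sigma(t)$, $s'=\sigma(t')$ with $t<t'$. Thus all sections are nonempty, and $\min\Lambda_s\le\max\Lambda_{s'}+2\varepsilon$. Letting $\varepsilon\to0$ yields
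$$\min\Lambda_s\le\max\Lambda_{s'},\qquad s\le s'.$$

As in Kaplan's argument [9], put $\psi(s)=\sup_{s'\le s}\min\Lambda_{s'}$. This function is nondecreasing, $\psi(s)\in\Lambda_s$, and $\psi(s+2\pi)=\psi(s)+2\pi$. Let $\Gamma$ be its graph, completed by vertical segments at the jumps. Then $\Gamma$ is connected, and $\Gamma\subset\Lambda$ by closedness and Step 2.

*Step 4: the rays given by $\Gamma$ partition $U$.* Suppose that two distinct such rays meet. Their origins differ. They are not collinear, since neither contains a point of $Z$. Hence they have lifts $L(s,\psi)$ and $L(s',\psi')$, with both pairs in $\Gamma$, which cross exactly once and transversally. Here $s\ne s'$ and $\psi\ne\psi'$, so monotonicity gives $(s-s')(\psi-\psi')>0$. Both ends of one arc then lie on the same side of the other, a contradiction.

Finally, suppose that a point inside the strip lies on none of these arcs. The parameters in $\Gamma$ for which it lies to the left of the arc form a relatively open set, as do those for which it lies to the right. Both sets are nonempty by periodicity. This contradicts the connectedness of $\Gamma$. □

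A univalent function $f$ on the unit disc $\mathbb D$, and also its image, is *close-to-convex of order $2\theta/\pi$* if $|\arg(f'/h')|\le\theta$ for some univalent $h$ with convex image. We use the following sufficient condition from [10, 11]: the complement of $f(\mathbb D)$ is a union of closed rays, disjoint except that the origin of one may lie on another, and each ray bisects a sector of opening $\pi-2\theta$ contained in that complement.

**Corollary 3.2.** *Let $D$ be a bounded Jordan domain. Then $\overline D$ is the solution set of an $(I,\eta)$-accretive inclusion with $r/\tau=\cos\theta$ if and only if $D$ is close-to-convex of order $2\theta/\pi$.*

*Proof.* If $\overline D$ is such a solution set, every point of $\partial D$ is the origin of a ray constructed above. The quoted condition therefore holds.

Conversely, let $D=f(\mathbb D)$ with $h$ as in the definition, and put $F=f\circ h^{-1}$. For $0<t<1$, the set $C_t=h(t\overline{\mathbb D})$ is compact and convex. Integrating $F'$ along segments shows that $F(c)-F(c')$ makes an angle at most $\theta$ with $c-c'$.

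For each $z$, Brouwer's theorem gives a fixed point of $c\mapsto\operatorname{proj}_{C_t}(c+z-F(c))$. At such a point, $z-F(c)$ lies in the normal cone of $C_t$. The normal cone mapping is monotone, so the pairs $(F(c),z-F(c))$ satisfy (2.2). Hence $P_tz=F(c)$ is a well-defined sunny $k$-Lipschitz retraction onto $f(t\overline{\mathbb D})$. A locally uniform subsequential limit as $t\uparrow1$ verifies Theorem 3.1(iv) for $\overline D$. □

*Remark 3.3.* For $\tau=r$, Theorem 3.1 gives exactly the compact convex sets. The L-shaped union of three unit squares is a solution set exactly when $\tau/r\ge\sqrt2$. Its reentrant corner forces $\theta\ge\pi/4$, and for $\theta=\pi/4$ parallel diagonal rays fill the notch.

## 4. Convergence of the Algorithm in the Plane

For problem (2.1) and $A=I$, the algorithm of [5] takes the following form.

*Algorithm 4.1.* Let $\alpha_n,\beta_n\in[0,1]$, $a_n,b_n\ge0$, and $\rho_n>0$. Starting from $x_0\in X$, choose $z_n,w_n$ such that
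$$\begin{aligned}
y_n&=(1-\beta_n)x_n+\beta_nz_n,&\quad \|z_n-R_{\rho_n}x_n\|&\le b_n\|z_n-x_n\|,\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nw_n,& \|w_n-R_{\rho_n}y_n\|&\le a_n\|w_n-y_n\|.
\end{aligned}\tag{4.1}$$
The algorithm is *exact* if $a_n=b_n=0$ for all $n$.

We first show that a version of (2.3) survives the second stage.

**Lemma 4.2.** *Let $0<\bar\beta<\cos\theta$. There are $\gamma_0\in(0,\pi/2)$ and $C_0>0$, depending only on $\theta$ and $\bar\beta$, with the following property. If $M\in\mathcal M_\theta(\mathbb C)$, $\rho>0$, $0\le\beta\le\bar\beta$, $x\notin Z$, and*
$$y=(1-\beta)x+\beta R_\rho x,\qquad w=R_\rho y,$$
*then*
$$|x-R_\rho x|+|y-w|\le C_0|x-w|,\qquad K(w,x-w,\gamma_0)\cap Z=\emptyset.\tag{4.2}$$

*Proof.* For $\beta=0$, use (2.3). Otherwise put $d=R_\rho x-w$ and apply a similarity so that $x-y=1$ and $\operatorname{Im}d\ge0$.

Let $B$ be the closed disc with center $(1+i\tan\theta)/2$ and diameter $k$. A point of the closed upper half-plane, other than $0$ and $1$, sees $[0,1]$ at an angle at least $\pi/2-\theta$ exactly when it belongs to $B$. By (2.2), $\langle d,1-d\rangle\ge-\sin\theta\,|d||1-d|$, so $d\in B$.

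Now $\xi:=x-w=d+1/\beta$ and $y-w=\xi-1$. Consequently
$$\operatorname{Im}\xi\ge0,\qquad\operatorname{dist}(\xi,B)\ge\delta:=1/\bar\beta-k>0.$$
On the closed set defined by these inequalities, the angle between $\xi$ and $\xi-1$ is continuous, is less than $\pi/2-\theta$, and tends to zero at infinity. It is therefore at most $\pi/2-\theta-\gamma_0$ for some $\gamma_0>0$. Hence
$$K(w,x-w,\gamma_0)\subset K(w,y-w,\pi/2-\theta),$$
and the latter cone misses $Z$ by (2.3). Finally, $|\xi|\ge\delta$ and $1/\beta+|\xi-1|\le2|\xi|+k+1$, which gives the first assertion. □

The next lemma replaces the usual argument based on decreasing distances to solutions.

**Lemma 4.3.** *Let $Y\subset\mathbb C$ be compact and path-connected, and let $0<\gamma<\pi/2$. Suppose that $x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\operatorname{dist}(w_n,Y)\to0$. Suppose also that $x_n\notin Y$ for all $n$ and*
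$$K(x_{n+1},x_n-x_{n+1},\gamma)\cap Y=\emptyset\quad\text{whenever }x_{n+1}\ne x_n.\tag{4.3}$$
*Then $x_n$ converges to a point of $Y$.*

*Proof.* Let $C=\operatorname{conv}Y$. Convexity of the distance function and $\sum\alpha_n=\infty$ give $\operatorname{dist}(x_n,C)\to0$. If $\sum|x_{n+1}-x_n|<\infty$, then $x_n$ converges and $\liminf|w_n-x_n|=0$, so the limit lies in $Y$.

Otherwise, parametrize the polygonal path through the $x_n$ by arc length as $c:[0,\infty)\to\mathbb C$, and write $c'$ for its right derivative. This path is bounded and avoids $Y$. Each cone $K(c(t),-c'(t),\gamma)$ also misses $Y$. The set $\Omega$ of limit points of $c(t)$ as $t\to\infty$ is a nonempty continuum in $C$.

For distinct $a,b\in Y$, fix a path in $Y$ from $a$ to $b$. For $x\notin Y$, let $W(x)$ be the increment of $\arg(y-x)$ as $y$ follows this path. The function $W$ is continuous, and $W(x)\equiv\arg\frac{b-x}{a-x}\pmod{2\pi}$.

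The arc of directions that starts at $a-x$ and has signed length $W(x)$ will be called the *blocked arc* at $x$. Each of its directions points from $x$ to a point of $Y$. Thus $-c'(t)$ has angular distance at least $\gamma$ from the blocked arc at $c(t)$.

*Step 1: motion between two nearly opposite points.* Suppose that $|e|=1$ and, throughout some time interval,
$$\angle(b-c(t),e)<\gamma/2,\qquad\angle(a-c(t),-e)<\gamma/2.\tag{4.4}$$
Then $W(c(t))$ is within $\gamma$ of an odd multiple of $\pi$, so its sign is constant on the interval. If it is positive, the blocked arc contains the directions $e\exp(i\varphi)$ with $\pi+\gamma/2\le\varphi\le2\pi-\gamma/2$. The negative case is symmetric. Therefore
$$-\operatorname{sign}W(c(t))\,\operatorname{Im}\bigl(c'(t)/e\bigr)\ge\sin(\gamma/2).\tag{4.5}$$

*Step 2: $\Omega\subset Y$.* Suppose that $p\in\Omega\setminus Y$. Taking a limit of cones gives a closed ray from $p$ that misses $Y$. Let $q$ be its last point in $C$. A supporting line at $q$ meets $C$ in a segment $[a,b]$. Its endpoints are extreme points of $C$, so they belong to $Y$. Choose coordinates in which $a<q<b$ are real and $C\subset\{\operatorname{Im}x\le0\}$.

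For this pair $a,b$, we have $W=\pi$ on $(a,b)\setminus Y$. On $H=\{\operatorname{Im}x<0\}\setminus Y$, the values of $W$ lie in $(\pi,2\pi)+2\pi\mathbb Z$. Hence
$$E=\{x\in H:\pi<W(x)<2\pi\}$$
is both open and closed in $H$. It contains all points of $H$ sufficiently near any given point of $(a,b)\setminus Y$.

At a point of $E$, the blocked arc contains the whole lower semicircle. Thus $\operatorname{Im}c'\le-\sin\gamma$ while $c\in E$. If $c$ entered $E$, it would remain there and be unbounded.

However, $c$ does enter $E$. If $\operatorname{Im}p<0$, the segment $(q,p]$ lies in $H$, so $p$ belongs to the open set $E$. If $\operatorname{Im}p=0$, then $p\in(a,b)\setminus Y$. In a small disc about $p$, (4.5) with $e=1$ gives $\operatorname{Im}c'\le-\sin(\gamma/2)$. Once the path comes close enough to $p$, it crosses into $E$ before leaving that disc. This contradiction proves that $\Omega\subset Y$.

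*Step 3: $\Omega$ is a singleton.* Otherwise there are $a\in\Omega$ and $p_j\in\Omega\setminus\{a\}$ with $p_j\to a$ and $(p_j-a)/|p_j-a|\to e$. Take $b=p_j$ with $j$ large, and then $p=p_l$ with $l$ much larger. Then (4.4) holds whenever $c(t)$ lies in a disc of some radius $2\delta$ about $p$.

Choose $t_j\to\infty$ with $c(t_j)\to p$. A subsequence of $c_j(t)=c(t_j+t)$ converges uniformly on $[0,\delta]$ to a Lipschitz path $f$ in $\Omega\subset Y$. By (4.5),
$$|f(t)-f(t')|\ge\sin(\gamma/2)\,|t-t'|.$$
Hence $f$ has a nonzero derivative at some $t_*\in(0,\delta)$. Let $e_*=f'(t_*)/|f'(t_*)|$.

For small $h>0$, apply Step 1 with the points $f(t_*-2h),f(t_*+2h)\in Y$ and the direction $e_*$. For all large $j$, condition (4.4) holds along $c_j$ on $[t_*-h,t_*+h]$. Integrating (4.5) and letting $j\to\infty$ gives
$$\left|\operatorname{Im}\frac{f(t_*+h)-f(t_*-h)}{e_*}\right|\ge2h\sin(\gamma/2).$$
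The left side is $o(h)$, a contradiction. Thus $c(t)$, and with it $x_n$, converges to a point of $Y$. □

**Theorem 4.4.** *Let $M\in\mathcal M_\theta(\mathbb C)$ have a zero; in particular, $M$ may be any solvable planar $(I,\eta)$-accretive mapping with $r/\tau=\cos\theta$. Assume that*
$$\rho_n\to\infty,\qquad a_n,b_n\to0,\qquad\sum\alpha_n=\infty,\qquad\limsup\beta_n<\cos\theta,\tag{4.6}$$
*and that either $\limsup\alpha_n<1$ or the algorithm is exact. Then every bounded sequence generated by Algorithm 4.1 converges to a solution of (2.1). If $M$ is coercive, every generated sequence is bounded.*

*Proof.* After discarding finitely many terms, we have $a_n,b_n\le1/2$ and $\beta_n\le\bar\beta<\cos\theta$. If some $x_n$ lies in $Z$, then (4.1) forces the sequence to be constant from that index on. Assume that this never happens.

Let $\hat y_n,\hat w_n$ be the points produced from $x_n$ by an exact step, and put $d_n=|x_n-\hat w_n|$. The error criteria give
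$$|z_n-R_{\rho_n}x_n|\le2b_n|x_n-R_{\rho_n}x_n|,\qquad |w_n-R_{\rho_n}y_n|\le2a_n|y_n-R_{\rho_n}y_n|.$$
By (4.2), $|y_n-\hat y_n|\le2C_0b_nd_n$ and $|\hat y_n-\hat w_n|\le C_0d_n$. Since the resolvents are $k$-Lipschitz, it follows that
$$|w_n-\hat w_n|\le\varepsilon_nd_n,\qquad\varepsilon_n=C_1(a_n+b_n),\tag{4.7}$$
with a constant $C_1$.

For $t>0$,
$$x_{n+1}+t(x_n-w_n)=\hat w_n+(1-\alpha_n+t)(x_n-\hat w_n)+(\alpha_n-t)(w_n-\hat w_n).$$
Put $\sigma=\sin\gamma_0$. For large $n$ we have $\varepsilon_n\le\sigma(1-\alpha_n)$. By (4.2) and (4.7), the distance from the displayed point to $Z$ is then at least
$$\bigl[\sigma(1-\alpha_n+t)-\varepsilon_n(1+t)\bigr]d_n\ge\frac{\sigma-\varepsilon_n}{1+\varepsilon_n}\,t\,|x_n-w_n|.$$
Thus (4.3) eventually holds for every $Y\subset Z$, with $\sin\gamma=\sigma/2$.

If $\{x_n\}$ is bounded, so are $\{\hat y_n\}$, $\{w_n\}$, and $\{d_n\}$. Lemma 2.4 and (4.7) give $\operatorname{dist}(w_n,Z)\to0$. Let $Y$ be the image of a sufficiently large closed disc under the retraction of Lemma 2.4. Then $Y\subset Z$ is compact and path-connected, and $\operatorname{dist}(w_n,Y)\to0$. Lemma 4.3 gives convergence.

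Finally, let $M$ be coercive, and translate so that $0\in Z$. Then $|R_\rho y|\le c(1+(1+k)|y|/\rho)$ and $|\hat y_n|\le k|x_n|$. With (4.7), this gives $|w_n|\le2c+|x_n|/2$ for large $n$. Hence $|x_{n+1}|\le\max\{|x_n|,4c\}$ eventually. □

*Remark 4.5.* Let $A$ be $r$-strongly $\eta$-accretive and $\alpha$-Lipschitz, and let $M$ be $(A,\eta)$-accretive with $m=0$. Then $\{(Ax,u):(x,u)\in M\}$ belongs to $\mathcal M_\theta(X)$ with $\cos\theta=r/(\alpha\tau)$, and $A$ is bi-Lipschitz onto its image. In the plane, Theorem 4.4 therefore also gives convergence of bounded sequences $x_{n+1}=(A+\rho_nM)^{-1}(Ax_n)$ whenever a solution exists and $\rho_n\to\infty$.

## 5. Failure of Convergence in Higher Dimensions

In this section the algorithm is exact, $0<\theta<\pi/2$, and the parameters are fixed with
$$\rho_n\uparrow\infty,\qquad\sum\alpha_n=\infty,\qquad\sup\beta_n<\cos\theta.\tag{5.1}$$
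The next lemma converts infinite length into oscillation in one additional coordinate.

**Lemma 5.1.** *Let $H$ be a Hilbert space, let $\theta_0<\theta$, and let $G:H\to H$ be a continuous coercive member of $\mathcal M_{\theta_0}(H)$ whose only zero is $0$. Suppose that a sequence $\{v_n\}$ generated for $G$ satisfies $\|v_n\|\to0$ and $\sum\|v_{n+1}-v_n\|=\infty$. Then there is a continuous, single-valued, coercive $M\in\mathcal M_\theta(\mathbb R\times H)$ whose solution set is a segment and which generates a bounded sequence that does not converge weakly.*

*Proof.* Using the resolvents of $G$, put
$$p_n=R_{\rho_n}v_n,\quad p_n'=R_{\rho_n}((1-\beta_n)v_n+\beta_np_n),\quad t_n=\|Gp_n\|,\quad t_n'=\|Gp_n'\|.$$
Then $\rho_n(t_n+t_n')\to0$ and $v_n-v_{n+1}=\alpha_n\rho_n(\beta_nGp_n+Gp_n')$. Consequently
$$\sum\alpha_n\rho_n(\beta_nt_n+t_n')=\infty.\tag{5.2}$$

Let $\varepsilon=\sin(\theta-\theta_0)$ and $\delta_1=1$. Given $\delta_j$, define for $0<\delta_j'<\delta_j$
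$$\varphi_j(t)=\max\{0,\min\{t-\delta_j',\delta_j-t\}\},\qquad D_j=\sum_n\alpha_n\rho_n\bigl(\beta_n\varphi_j(t_n)+\varphi_j(t_n')\bigr).$$
This sum has finitely many nonzero terms. By (5.2), it tends to infinity as $\delta_j'\downarrow0$. Fix $\delta_j'$ so that $D_j\ge1/\varepsilon$, and let $n_j$ be the last index of a nonzero term. Choose $\delta_{j+1}>0$ smaller than $\delta_j'/2$ and than all positive $t_n,t_n'$ with $n\le n_j$.

The supports of the $\varphi_j$ are disjoint. Hence $\varphi=\sum_{j\ge1}(-1)^j\varphi_j/D_j$ is $\varepsilon$-Lipschitz, and $\varphi(0)=0$. Put $\ell=1+\sup_n\rho_n(t_n+t_n')$ and define
$$\kappa(s)=\operatorname{sign}(s)\max\{|s|-\ell,0\},\qquad M(s,v)=\bigl(\kappa(s)+\varphi(\|Gv\|),\,Gv\bigr).$$

The map $(s,v)\mapsto(\kappa(s),Gv)$ satisfies (2.2) with $\theta_0$. The term containing $\varphi$ changes each of its increments by at most $\varepsilon$ times the norm of that increment, and so turns it through at most $\theta-\theta_0$. Thus $M$ satisfies (2.2). The resolvent equation can be solved first for $v$ and then for $s$, so $M\in\mathcal M_\theta(\mathbb R\times H)$. It is coercive, with solution set $[-\ell,\ell]\times\{0\}$.

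Start at $(0,v_0)$. The second coordinate of the $n$th iterate is $v_n$. As long as the first coordinate $s_n$ lies in $[0,1]$, both resolvent values have first coordinate in $[-\ell,\ell]$, and
$$s_{n+1}=s_n-\alpha_n\rho_n\bigl(\beta_n\varphi(t_n)+\varphi(t_n')\bigr).$$
The functions $\varphi_j$ act on successive disjoint blocks of indices, each with total displacement one. Therefore $s_n$ rises monotonically from $0$ to $1$, falls monotonically back to $0$, and repeats this forever. □

**Theorem 5.2.** *Let $0<\theta<\pi/2$ and assume (5.1). Suppose that one of the following holds:*

(i) *$\dim X\ge3$, and $\sum\alpha_n\rho_n^{-1/\nu}=\infty$ for some $0<\nu<2\sin\theta/(1-\sin\theta)$;*

(ii) *$X$ is infinite-dimensional.*

*Then there is a continuous, single-valued, coercive $(I,\eta)$-accretive mapping on $X$ with $r/\tau=\cos\theta$ whose solution set is a segment, and for which the exact algorithm generates a bounded sequence that does not converge weakly.*

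*Proof.* It suffices to satisfy the hypotheses of Lemma 5.1 with $H=\mathbb C$ in case (i) and $H=\ell^2$ in case (ii). We then take a direct sum with the identity on the remaining dimensions and apply Lemma 2.3(iii).

(i) Put $\theta_2=\arcsin(\nu/(\nu+2))<\theta$. Choose $\theta_1>0$ with $\theta_0=\theta_1+\theta_2<\theta$, and let
$$G(v)=\zeta|v|^\nu v,\qquad\zeta=ie^{i\theta_1}.\tag{5.3}$$
Away from zero, the derivative of $|v|^\nu v$ is positive and symmetric with eigenvalue ratio $1+\nu$. It therefore turns vectors through at most $\theta_2$. Integration along segments gives (2.2) for $G$ with $\theta_0$. The map $I+\rho G$ is onto, because it commutes with rotations and its modulus takes all nonnegative values. Also, $G$ is coercive. By Theorem 4.4, the sequence starting at $v_0=1$ converges to $0$.

It remains to prove that its length is infinite. Fix a step and omit its index. Write $\mu(z)=\rho|z|^\nu$, $p=R_\rho v$, $y=(1-\beta)v+\beta p$, $p'=R_\rho y$, $\lambda=\mu(p)$, and $\lambda'=\mu(p')$. Then
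$$v=(1+\lambda\zeta)p,\qquad y=(1+(1-\beta)\lambda\zeta)p=(1+\lambda'\zeta)p'.\tag{5.4}$$
Note that $\cos\theta_1\le|1+t\zeta|\le1+t$ for $t\ge0$. All constants below are independent of the step.

For small $\mu(v)>0$, both $\lambda$ and $\lambda'$ are $O(\mu(v))$, and (5.4) gives
$$p'/v=1+(\beta\lambda+\lambda')\bigl(-\zeta+O(\mu(v))\bigr).$$
Since $\operatorname{Re}(-\zeta)>0$, there is $c_0\in(0,\rho_0]$ such that $0<\mu(v)\le c_0$ implies $\operatorname{Re}(p'/v)\ge1$. In that case $|v_{n+1}|\ge|v_n|$.

If $\mu(v)\ge c_0$, then (5.4) gives positive lower bounds successively for $\lambda$, $\mu(y)$, and $\lambda'$. By Lemma 4.2, the origin lies outside $K(p',v-p',\gamma_0)$. Hence $|v_{n+1}|\ge\sin\gamma_0\,|p'|$, and so $\mu(v_{n+1})\ge c_1$ for some $c_1>0$.

Since $\rho_n$ is nondecreasing, induction yields
$$\rho_n|v_n|^\nu\ge\min\{c_0,c_1\}\qquad\text{for all }n.\tag{5.5}$$
By (5.4), $\lambda$ is then bounded away from zero over all steps. Lemma 4.2 gives
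$$|v_{n+1}-v_n|\ge\frac{\alpha_n}{C_0}|v-p|=\frac{\alpha_n}{C_0}\lambda^{1+1/\nu}\rho_n^{-1/\nu},$$
and the sum of these quantities diverges.

(ii) Let $B$ be the closed ball of radius $2$ about the origin in $\ell^2$. For numbers $g_j\in(0,1]$, put
$$G(v)=(g_jv^j)_{j\ge1}+v-\operatorname{proj}_Bv.$$
This map is continuous, monotone, and coercive, and its only zero is $0$. By Minty's theorem it belongs to $\mathcal M_0(\ell^2)$.

Start at $v_0=(1/j)_{j\ge1}$. All points of the iteration stay in $B$, and $v_n^j=q_n(g_j)/j$, where
$$q_n(g)=\prod_{m<n}\left[1-\alpha_m+\frac{\alpha_m}{1+\rho_mg}\left(1-\beta_m+\frac{\beta_m}{1+\rho_mg}\right)\right]\in(0,1].$$
For fixed $g>0$, we have $q_n(g)\to0$. For fixed $n$, we have $q_n(g)\to1$ as $g\downarrow0$. Starting with $n_0=0$, choose $g_j$ and then $n_j>n_{j-1}$ so that $q_{n_{j-1}}(g_j)\ge3/4$ and $q_{n_j}(g_j)\le1/4$. Then $\|v_n\|\to0$ by dominated convergence, while $\|v_{n_j}-v_{n_{j-1}}\|\ge1/(2j)$. The length is infinite. □

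*Remark 5.3.* Case (i) includes constant $\alpha_n>0$ and $\rho_n=(n+1)^\nu$. Thus the restriction to the plane in Theorem 4.4 is necessary for every $\tau/r>1$.

The proof of (5.5) does not use $\rho_n\to\infty$. With bounded nondecreasing parameters, the planar iteration for (5.3) therefore stays away from its only solution, so that hypothesis cannot be omitted either.

Finally, (5.3) satisfies $\langle Gv,v\rangle/|Gv|^2\to-\infty$ as $v\to0$. Theorem 4.4 thus covers mappings that are neither locally cohypomonotone nor star-monotone.

*Remark 5.4.* We have not determined whether the bound $r/\tau$ on $\limsup\beta_n$ is optimal, whether faster growth of $\rho_n$ can restore convergence in finite dimensions above two, or whether Theorem 3.1 extends to unbounded sets.
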